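# A Direct Proof that the Assignment and Timing Constraints of the Scheduling ILP Define an Integral Polytope

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Chaudhuri, Walker, and Mitchell [1] showed that, when resource constraints are omitted, the assignment and timing constraints of the time-indexed scheduling ILP define an integral polytope. This paper gives a short proof for arbitrary finite schedule intervals and integer delays, which covers minimum, maximum, and fixed timing constraints. Given a vertex, start each operation in the first control step where its variable is positive. Every constraint that is tight at the vertex is tight at this schedule, so the two coincide. The proof needs no perfect graphs, change of variables, total unimodularity, or averaging over schedules.**

## I. Introduction

The scheduling problem in high-level synthesis assigns a control step to each operation of a control/data flow graph (cdfg). Its time-indexed integer linear programming (ILP) formulation has assignment, timing, and resource constraints. This paper concerns the polytope defined by the first two.

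### A. Background

A polytope is *integral* if it is the convex hull of its integer points. Any linear objective can then be optimized over those points by linear programming.

The central result of [1], its Corollary 4, is that the timing-assignment polytope is integral for every cdfg without a cycle of positive total delay. Thus any gap between the full ILP and its LP-relaxation is due to the resource constraints.

### B. Previous Work

The argument in [1] builds a transitively orientable constraint graph and describes its maximal cliques through tournaments and paths. It derives the clique inequalities from the scheduling constraints, and then applies the polyhedral characterization of perfect graphs.

The same polytope arises in project scheduling. Möhring, Schulz, Stork, and Uetz [2] review the repeated discovery that optimization over it is tractable, and Artigues [3] compares equivalent formulations. The standard short proof passes to cumulative variables and uses total unimodularity. Another short proof applies threshold rounding, a technique used for integrality proofs by Teo and Sethuraman [4] and by Bertsimas, Teo, and Vohra [5]. Both proofs are outlined in Section V.

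Selecting the extreme element of each support is also an old idea. It appears for fractional stable matchings in the work of Rothblum [6] and of Roth, Rothblum, and Vande Vate [7]. It has a counterpart for constraints on ordered domains [8] and for supermodular labeling problems [9]. Identifying a vertex by its tight constraints is standard [10]. Our contribution is the observation that these two ideas alone prove the theorem of [1]. We know of no earlier appearance of this argument for the scheduling polytope.

### C. Motivation and Outline of the Paper

The aim is a proof that can be read directly from the constraints. Sections II and III give the notation and the formulation. Section IV contains the proof, and Section V compares it with earlier ones.

Two appendices, neither of which is used in the proof, deal with the intermediate results of [1]. Appendix I proves the theorem on clique constraints. Appendix II shows that the claim of integrality for the *monotone* relaxation is false as printed. The resource-assignment polytope, for which [1] already has a brief standard proof, is not treated here.

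## II. Preliminaries

Let $I$ be a finite set of operations. Each $i\in I$ has a *schedule interval* $S_i$, a nonempty finite interval of integers. Put $V=\{(i,s)\mid i\in I,\ s\in S_i\}$.

A *schedule* is a map $t$ with $t(i)\in S_i$ for every $i$. Its *incidence vector* $x^t\in\mathbb R^V$ has a 1 in each position $(i,t(i))$ and a 0 elsewhere.

Each of the finitely many arcs $a_{ij}$ of the cdfg carries an integer delay $d_{ij}$, of either sign, and requires
$$t(j)\ge t(i)+d_{ij}.$$
Maximum timing constraints are expressed by back-arcs, and fixed ones by pairs of opposite arcs. A schedule is *feasible* if it meets the requirement of every arc.

A constraint is *tight* at a point if it holds there with equality. We use two elementary facts about a polytope $P$ given by finitely many linear equations and inequalities [10].

**(F1)** $P$ is the convex hull of its vertices.

**(F2)** If $x$ is a vertex of $P$, and every constraint tight at $x$ is tight at a vector $y$, then $y=x$.

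In (F2), $y$ is not assumed to lie in $P$. The fact holds because, for small $\varepsilon>0$, both points $x\pm\varepsilon(y-x)$ lie in $P$, and $x$ is their midpoint.

## III. The ILP Constraints

There is one variable $x_{i,s}\ge 0$ for each $(i,s)\in V$. Sums of variables $x_{i,r}$ are always restricted to $r\in S_i$. The *assignment constraints* are
$$\sum_{r}x_{i,r}=1,\qquad i\in I. \tag{A}$$
The *timing constraints* are
$$\sum_{r>s-d_{ij}}x_{i,r}\;+\;\sum_{r\le s}x_{j,r}\;\le\;1, \tag{T}$$
for every arc $a_{ij}$ and every $s\in(S_i+d_{ij}-1)\cap S_j$. As in [1], let
$$P_F(\mathcal N)=\{x\in\mathbb R^V_+\mid x\text{ satisfies (A) and (T)}\},$$
$$P_I(\mathcal N)=\operatorname{conv}\{x\in P_F(\mathcal N)\mid x\text{ integer}\}.$$

The following routine check confirms that the formulation describes the intended schedules. Its hypothesis holds in [1], where $\min S_i$ is the as-soon-as-possible (ASAP) time of operation $i$.

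**Proposition 1:** If $\min S_j\ge\min S_i+d_{ij}$ for every arc, then the integer points of $P_F(\mathcal N)$ are exactly the incidence vectors of the feasible schedules.

*Proof:* The nonnegative integer solutions of (A) are the vectors $x^t$. Such a vector violates (T) exactly when $t(j)\le s<t(i)+d_{ij}$, which is impossible for feasible $t$. Conversely, if $t(j)<t(i)+d_{ij}$, take $s=t(j)$. This index is in the range of (T), because
$$\min S_i+d_{ij}\le s\le \max S_i+d_{ij}-1,$$
and the corresponding constraint is violated. □

## IV. The Structure of the Constraints

**Theorem 1:** For any finite schedule intervals and any integer delays, every vertex of $P_F(\mathcal N)$ is a 0-1 vector. Hence $P_F(\mathcal N)=P_I(\mathcal N)$.

*Proof:* Let $x$ be a vertex, let $t(i)$ be the first step $r$ with $x_{i,r}>0$, and put $y=x^t$. Then $y$ satisfies (A) and is zero wherever $x$ is zero. If a constraint (T) is tight at $x$, then by (A),
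$$\sum_{r\le s}x_{j,r}\;=\;\sum_{r\le s-d_{ij}}x_{i,r}.$$
The left side is positive exactly when $t(j)\le s$, and the right side exactly when $t(i)\le s-d_{ij}$. So exactly one of $t(j)\le s$ and $t(i)>s-d_{ij}$ holds, which says that this constraint is tight at $y$. By (F2), $x=y$. Since (A) makes $P_F(\mathcal N)$ bounded, (F1) gives the second assertion. □

Together with Proposition 1, this yields the result of [1] in full.

**Corollary 1:** If the schedule intervals are given by the ASAP and as-late-as-possible schedules, then nonnegativity, (A), and (T) describe the convex hull of the incidence vectors of the feasible schedules. Minimum, maximum, and fixed timing constraints may all be present.

Theorem 1 makes no assumption on the cycles of the cdfg, and it allows the polytope to be empty. It applies to pipelining, loop-folding, multi-cycle operations, and chaining whenever these are modeled through schedule intervals and integer delays.

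## V. Comparison with Previous Proofs

The two short proofs mentioned in Section I-B both work with the cumulative sums $z_{i,s}=\sum_{r\le s}x_{i,r}$.

*Total unimodularity.* One checks that the substitution $x\mapsto z$ and its inverse preserve integer points. One then rewrites the system as
$$z_{i,s-1}\le z_{i,s},\qquad z_{j,s}\le z_{i,s-d_{ij}},$$
with boundary values 0 and 1. The new matrix is a transposed incidence matrix of a digraph, together with unit rows, and so is totally unimodular. The Hoffman–Kruskal theorem [10] completes the argument. The proof in Section IV needs neither the reformulation nor these two results on matrices.

*Threshold rounding.* For a point $x\in P_F(\mathcal N)$ and each $\alpha\in(0,1]$, define
$$t_\alpha(i)=\min\{s\mid z_{i,s}\ge\alpha\}.$$
One proves that every $x^{t_\alpha}$ satisfies all the constraints, and then that $x=\int_0^1x^{t_\alpha}\,d\alpha$.

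This is the closest relative of our proof, since our schedule $t$ equals $t_\alpha$ for all sufficiently small $\alpha$. The proof in Section IV is simpler in three respects.

1. It uses one schedule, determined by the support of $x$, in place of a family determined by the values of $x$.
2. It does not check that the schedule is feasible. Constraints that are slack at $x$ are never examined.
3. It computes no weights or averages. Its only step is that two equal sums are either both zero or both positive.

Threshold rounding is itself short, so the saving is smaller here than against the other proofs. It also gives an explicit convex decomposition of each point, where our argument relies on (F1) and (F2).

## VI. Summary and Conclusion

The timing-assignment polytope is integral because moving each operation to the first step of its support preserves every tight constraint. This one observation replaces the constraint graph and the perfect graph theory of [1], and it applies to all finite schedule intervals and integer delays.

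## Appendix

### I. The Clique Constraints

For completeness we prove Theorem 2 of [1]. The final summation is essentially the one given there. A height function replaces the argument with tournaments.

The *skeleton digraph* $G_s$ has node set $V$. It has *assignment arcs* $(i,s)\to(i,s-1)$ and, for each $a_{ij}$, *timing arcs* $(i,s)\to(j,s+d_{ij}-1)$, whenever both ends lie in $V$. Two distinct nodes are adjacent in the *constraint graph* $G_c$ if one is reachable from the other in $G_s$.

**Theorem 2:** Suppose that no cycle of the cdfg has positive total delay. For every maximal clique $C$ of $G_c$, the inequality $\sum_{v\in C}x_v\le1$ is a linear combination of (A) and (T), with nonnegative multipliers on (T).

*Proof:* Let $h(i)$ be the largest total delay of a walk in the cdfg that ends at $i$, the empty walk included. It is finite, and $h(j)\ge h(i)+d_{ij}$ for every arc. The height $s-h(i)$ of a node $(i,s)$ therefore decreases along every arc of $G_s$, so $G_s$ is acyclic.

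It follows that reachability orders $C$ linearly, and that $C$ lies on a directed path. The nodes of any such path form a clique. By maximality, the path has node set $C$ and cannot be extended.

Cut the path at its $k$ timing arcs into runs numbered $l=0,\dots,k$. Run $l$ descends from $(i_l,p_l)$ to $(i_l,q_l)$ along assignment arcs. Put
$$L_l=\sum_{r\le p_l}x_{i_l,r},\qquad U_l=\sum_{r\ge q_l}x_{i_l,r}.$$
The timing arcs give the constraints $U_{l-1}+L_l\le1$ of type (T), for $l=1,\dots,k$. Since the path cannot be extended, $p_0=\max S_{i_0}$ and $q_k=\min S_{i_k}$. Thus $L_0=1$ and $U_k=1$ are constraints of type (A). Adding all of these gives
$$\sum_{l=0}^k(L_l+U_l)\le k+2.$$
The sum $L_l+U_l$ counts the variables on run $l$ twice, and the other variables of operation $i_l$ once. Subtracting (A) for each of $i_0,\dots,i_k$ leaves $\sum_{v\in C}x_v\le1$. □

### II. The Monotone Relaxation

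Proposition 3 of [1] asserts that the polytope remains integral when the equations (A) are relaxed to inequalities $\le1$. This cannot be proved as stated.

**Proposition 2:** There is an acyclic cdfg with four operations and unit delays for which this relaxed polytope is not integral.

*Proof:* Take the arcs $a_{12},a_{13},a_{24},a_{34}$ and five control steps, so that
$$S_1=\{1,2,3\},\qquad S_2=S_3=\{2,3,4\},\qquad S_4=\{3,4,5\}.$$
Two nodes occur together in a constraint exactly when they belong to the same operation, or have the form $(i,r),(j,r')$ for an arc $a_{ij}$ with $r'\le r$. Among the five nodes
$$(1,3),\quad(2,3),\quad(4,3),\quad(3,4),\quad(3,2),$$
this happens for the cyclically consecutive pairs and for no others.

No constraint therefore contains three of these nodes. The vector equal to $1/2$ on them and 0 elsewhere is feasible, and its sum over them is $5/2$. An integer point cannot select two consecutive nodes, so its sum over them is at most 2. □

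The derivation of the clique inequalities subtracts (A), so it needs (A) to hold with equality. The argument of [1] can be repaired by using the polytope of all clique inequalities of $G_c$, of which $P_F(\mathcal N)$ is a face. Theorem 1 does not depend on either relaxation.
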